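\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}[section]

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\opK}{\mathop{\vcenter{\hbox{\Large K}}}\limits}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spec}{spec}

\title{Rational matrix functions via continued fractions: linear systems of optimal sensitivity up to a polynomial factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Frommer, Kahl and Tsolakis showed that a continued fraction for a rational function $r$ turns the evaluation of $r(A)v$ into one block tridiagonal linear system, whose matrix they call the CF-matrix. Their theorem does not bound the effect of a residual in this system on $r(A)v$, and the effect can be arbitrarily large for well-conditioned functions of degree two. We prove that a suitable continued fraction avoids this. Let $r$ have degree $n\ge1$, and let $K\subset\C$ be compact, with at least $2n+1$ points and no pole of $r$. Then $r$ has a CF-matrix that is linear in $A$, has at most $2n+1$ block rows, and whose worst-case sensitivity over normal matrices with spectrum in $K$ is within a factor $27(2n+1)^2$ of that of every linear pencil representing $r$, of any size and structure. If $K$ is convex, its worst-case condition number is also optimal up to a factor $O(n^{9/2})$. Up to absolute constants, the upper bounds extend to all matrices with numerical range in $K$. A polynomial loss is unavoidable: for certain $r$ and $K$, every tridiagonal linear pencil has a sensitivity of order at least $\sqrt n$ times the condition of the matrix function.
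\end{abstract}

\section{Introduction}
For $A\in\C^{m\times m}$ and a rational function $r=p/q$ with no pole in the spectrum of $A$, the matrix $r(A)$ is given by $q(A)^{-1}p(A)$. Such matrices serve as approximations to more general matrix functions $f(A)$; see \cite{Higham} for background. When $A$ is large, the task is to obtain the vector $r(A)v$ for a given $v$ by solving linear systems.

Which systems arise depends on the form in which $r$ is written. Partial fractions lead to one shifted system per pole. Continued fractions were proposed by Frommer, Kahl and Tsolakis, whose main result \cite[Theorem~3.7]{FKT} reads as follows. If $1/r$ is a finite continued fraction with polynomial partial numerators and denominators, and $T(z)$ is a tridiagonal matrix associated with it, then $r(A)v$ is the first block of the solution of a linear system with the \emph{CF-matrix} $T(A)$. One motivation in \cite{FKT} is that partial fractions may be ill-conditioned. The theorem, however, is an algebraic identity for a given fraction. It leaves open whether a small residual in the large system yields an accurate $r(A)v$.

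The algebraic link between continued fractions, rational interpolation and tridiagonal pencils is well developed; see \cite{BDZ} and the survey \cite{Derevyagin}. Work on stability has concentrated on computing the coefficients of Thiele's interpolating fraction \cite{Thiele}. Graves-Morris \cite{GravesMorris} gave a pivoting rule with a backward error bound that grows exponentially. Beckermann, Bisch and Luce \cite{BBL} removed the exponential growth for Markov functions on real intervals. Greedy choices of the nodes perform well in experiments \cite{Celis,DriscollZhou}, but \cite{DriscollZhou} reports that a general proof of their stability is lacking. We know of no earlier result that provides an arbitrary rational function with a continued fraction of nearly optimal sensitivity.

In this paper we prove such a result. Let $r$ have degree $n\ge1$, and let $K$ be a compact set with at least $2n+1$ points and no pole of $r$. We compare the factor $\sigma_K$ by which a linear system can amplify a relative residual with a number $\chi_K(r)$ that measures the condition of $A\mapsto r(A)$. Both are worst cases over normal matrices with spectrum in $K$. Every linear pencil representing $r$ has $\sigma_K\ge\chi_K(r)$. Theorem~\ref{thm:main} gives a tridiagonal linear pencil $T$ of size at most $2n+1$ with
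\[
 \sigma_K(T)\le 27\,(2n+1)^2\,\chi_K(r).
\]
The poles may be multiple, clustered or arbitrarily close to $K$. For convex $K$ the same pencil has a condition number within a factor $O(n^{9/2})$ of the best possible one. Theorem~\ref{thm:lower} shows that, for general $K$, the exponent $2$ cannot be lowered below $1/2$, however large the tridiagonal pencil is allowed to be.

Our pencil belongs to a Thiele fraction. The central step bounds its sensitivity by the errors of \emph{linear} interpolation from one increasing sequence of function spaces. The nodes can then be taken from the nested volume sampling that Shah and Urschel \cite{ShahUrschel} used to bound growth in Gaussian elimination. This proves that good nodes exist. We do not analyze the cost of finding them, or the greedy algorithms mentioned above.

Section~\ref{sec:prelim} defines the measures of sensitivity and gives their lower bounds. Section~\ref{sec:cf} constructs and estimates the CF-matrix for given nodes. In Section~\ref{sec:main} we choose the nodes, prove the main theorem and show that a polynomial factor is necessary. Section~\ref{sec:examples} contains examples in which partial fractions and two of the constructions in \cite{FKT} lose an unbounded factor.

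\section{Rational functions and their realizations}\label{sec:prelim}
Throughout, $p$ and $q$ are coprime polynomials, $r=p/q$, and $n=\max\{\deg p,\deg q\}\ge1$. The set $K\subset\C$ is compact, has at least $2n+1$ points and contains no pole of $r$. Its diameter is $d$, and $\delta$ is its distance from the finite poles of $r$, with $\delta=\infty$ if there are none. We write $\norm{\cdot}$ for Euclidean and spectral norms, and $\norm{F}_K=\sup_{z\in K}\norm{F(z)}$. Components of vectors are numbered from $0$, and $e_0=(1,0,\dots,0)^\T$. The divided difference of $f$ is $f[z,w]=(f(z)-f(w))/(z-w)$, with $f[z,z]=f'(z)$.

\begin{definition}
A \emph{realization} of $r$ consists of a square matrix polynomial $L$, nonsingular on $K$, and constant vectors $c,h$ such that $r=c^\T L^{-1}h$ as rational functions. It is \emph{linear} if $L(z)=L^{(0)}+zL^{(1)}$. It is a \emph{CF-realization} if $L$ is tridiagonal and $c=h=e_0$. Its \emph{sensitivity} and its \emph{condition number} are
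\[
 \sigma_K(L)=\norm{c^\T L^{-1}}_K\,\norm{L}_K\,\norm{L^{-1}h}_K,
 \qquad
 \kappa_K(L)=\norm{L}_K\,\norm{L^{-1}}_K .
\]
\end{definition}

For a rational matrix $F$ without poles in $\spec(A)$, let $F(A)$ be the block matrix with blocks $F_{ij}(A)$. This substitution respects products. Hence, if $L$ is nonsingular on $\spec(A)$,
\begin{equation}\label{eq:system}
 r(A)v=(c^\T\otimes I)s,\qquad\text{where}\quad L(A)s=h\otimes v .
\end{equation}
For a CF-realization, $L(A)$ is a CF-matrix and \eqref{eq:system} is the identity of \cite{FKT}.

Suppose that $\spec(A)\subseteq K$ and that
\begin{equation}\label{eq:spectral}
 \norm{F(A)}\le C_A\norm{F}_K
\end{equation}
for all rational matrices $F$ without poles in $K$. This holds with $C_A=1$ if $A$ is normal. It holds with $C_A=1+\sqrt2$ if $K$ contains the numerical range of $A$ \cite{CrouzeixPalencia}. The condition number of $L(A)$ is then at most $C_A^2\kappa_K(L)$. Moreover, if $\tilde s$ is an approximate solution with
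\begin{equation}\label{eq:residual}
 \norm{L(A)\tilde s-h\otimes v}\le\varepsilon\,\norm{L(A)}\,\norm{s},
\end{equation}
then multiplying the residual by $(c^\T L^{-1})(A)$ gives
\begin{equation}\label{eq:error}
 \norm{(c^\T\otimes I)\tilde s-r(A)v}\le\varepsilon\,C_A^3\,\sigma_K(L)\,\norm{v}.
\end{equation}
If $A$ is diagonal and its eigenvalues include maximizers of the three factors in $\sigma_K(L)$, suitable $v$ and $\tilde s$ give equality with $C_A=1$. So $\sigma_K(L)$ is exactly the worst-case amplification for normal matrices.

To measure the condition of $r$ itself, we use the Schur multiplier norm $\norm{H}_S$ of a kernel $H$ on $K\times K$. This is the supremum, over all finite lists of points $\lambda_i\in K$, of the norm of the map $[E_{ij}]\mapsto[H(\lambda_i,\lambda_j)E_{ij}]$ with respect to the spectral norm. By a theorem going back to Grothendieck \cite[Theorem~5.1]{Pisier}, $\norm{H}_S\le\gamma$ if and only if there are maps $\xi,\eta$ from $K$ to a Hilbert space with
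\begin{equation}\label{eq:factor}
 H(z,w)=\langle\xi(w),\eta(z)\rangle,\qquad \norm{\xi}_K\le1,\quad\norm{\eta}_K\le\gamma .
\end{equation}
Our inner products are linear in the first argument. We set
\[
 \gamma_K(r)=\norm{r[\cdot,\cdot]}_S,\quad
 \chi_K(r)=\max\Big\{\norm{r}_K,\frac d2\gamma_K(r)\Big\},\quad
 \omega_K(r)=\max\Big\{1,\frac{d}{2\delta}\Big\}.
\]
By the Daleckii--Krein formula \cite[Chapter~3]{Higham}, $\gamma_K(r)$ is the supremum of the absolute condition numbers of $A\mapsto r(A)$ at normal matrices with spectrum in $K$.

\begin{lemma}\label{lem:benchmark}
Every linear realization of $r$ satisfies $\sigma_K(L)\ge\chi_K(r)$ and $\kappa_K(L)\ge\omega_K(r)$.
\end{lemma}
\begin{proof}
Put $x=L^{-1}h$ and $y^\T=c^\T L^{-1}$. From $r=y^\T Lx$ we get $\norm{r}_K\le\sigma_K(L)$. Comparing $L$ at two points of $K$ at distance $d$ gives $d\norm{L^{(1)}}\le2\norm{L}_K$. The resolvent identity yields $r[z,w]=-y(z)^\T L^{(1)}x(w)$, so $d\gamma_K(r)\le2\sigma_K(L)$ by \eqref{eq:factor}.

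Clearly $\kappa_K(L)\ge1$. If $\delta<\infty$, take a pole $\tau$ and $z\in K$ with $|z-\tau|=\delta$. Since $L(\tau)$ is singular, $1\le\norm{L(z)^{-1}}\,\delta\norm{L^{(1)}}\le2\delta\kappa_K(L)/d$.
\end{proof}

\section{CF-matrices from interpolation}\label{sec:cf}
We derive Thiele's fraction from a Newton basis. This needs no normality assumption on the table of rational interpolants, and it describes the whole inverse of the tridiagonal matrix.

\subsection{Interpolation spaces}
Let $N=2n$ if $\deg p<n$, and $N=2n+1$ if $\deg p=n$. Define
\[
 u_{2j}(z)=z^jr(z),\qquad u_{2j+1}(z)=z^j,\qquad V_k=\operatorname{span}\{u_0,\dots,u_{k-1}\},
\]
and put $V=V_N$. Note that $zu_k=u_{k+2}$. We write $\mathcal P_j$ for the polynomials of degree at most $j$.

\begin{lemma}\label{lem:spaces}
The functions $u_0,\dots,u_{N-1}$ are linearly independent, and
\[
 V_{N-1}=\mathcal P_{N-2}/q,\qquad V=V_{N+1}=\mathcal P_{N-1}/q .
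\]
If $f\in V$ and $q(z)\neq0$, then $f[z,\cdot]\in V_{N-1}$.
\end{lemma}
\begin{proof}
A linear relation has the form $Pp+Qq=0$ with $\deg P\le N-n-1$ and $\deg Q\le n-1$. By coprimality, $q$ divides $P$ and $p$ divides $Q$. If $N=2n$, then $\deg q=n$ forces $P=0$. If $N=2n+1$, then $\deg p=n$ forces $Q=0$. In either case both polynomials vanish.

The degree of $qu_k$ is at most $n-1+\lceil k/2\rceil$ in the first case and at most $n+\lfloor k/2\rfloor$ in the second. It is therefore at most $N-2$ for $k\le N-2$, and at most $N-1$ for $k\le N$. Counting dimensions identifies the spaces. Finally, for $f=P/q\in V$, the function $q(w)f[z,w]=(P(w)-f(z)q(w))/(w-z)$ is a polynomial in $w$. Its degree is at most $N-2$, because $n\le N-1$.
\end{proof}

In particular, a nonzero element of $V$ has at most $N-1$ zeros in $K$.

\begin{definition}
Nodes $z_0,\dots,z_{N-1}\in K$ are \emph{admissible} if $\det[u_j(z_i)]_{i,j=0}^{k-1}\ne0$ for $k=1,\dots,N$. In this case $\Pi_kg$ denotes the element of $V_k$ that agrees with $g$ at $z_0,\dots,z_{k-1}$, and $\Pi_0=0$.
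\end{definition}

Admissible nodes exist, since we may successively take for $z_k$ any point of $K$ where $u_k-\Pi_ku_k$ is nonzero. Given admissible nodes, let $x_k$ be a nonzero multiple of $u_k-\Pi_ku_k$, and put $x=(x_0,\dots,x_{N-1})^\T$. Then $x_0,\dots,x_{k-1}$ is a basis of $V_k$, and
\begin{equation}\label{eq:newton}
 \Pi_kx_j=x_j\quad(j<k),\qquad \Pi_kx_j=0\quad(j\ge k).
\end{equation}

\subsection{Construction}
\begin{theorem}\label{thm:pencil}
For admissible nodes there are constants $a_0,\dots,a_{N-1}$ and nonzero constants $b_0,\dots,b_{N-2}$ such that
\[
 \widehat T(z)=\begin{bmatrix}
 a_0&b_0\\
 z_0-z&a_1&\ddots\\
 &\ddots&\ddots&b_{N-2}\\
 &&z_{N-2}-z&a_{N-1}
 \end{bmatrix}
\]
satisfies $\widehat Tx=e_0$. The matrix $\widehat T(z)$ is nonsingular if and only if $q(z)\ne0$. For such $z$, for $c\in\C^N$ and $f=c^\T x$, the vector $y^\T=c^\T\widehat T(z)^{-1}$ is determined by
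\begin{equation}\label{eq:left}
 y_0=f(z),\qquad f[z,\cdot]=\sum_{k=1}^{N-1}y_kx_{k-1}.
\end{equation}
\end{theorem}
\begin{proof}
The constant $1=u_1$ lies in $V_2$ but not in $V_1$. For $1\le k\le N-1$, the function $(z-z_{k-1})x_{k-1}$ lies in $V_{k+2}$ and vanishes at $z_0,\dots,z_{k-1}$. If $k\le N-2$, it does not lie in $V_{k+1}$, since its coefficient of $u_{k+1}$ is nonzero. By \eqref{eq:newton} and $V_{N+1}=V$, we obtain
\begin{equation}\label{eq:rec}
 1=a_0x_0+b_0x_1,\qquad (z-z_{k-1})x_{k-1}=a_kx_k+b_kx_{k+1}\quad(1\le k\le N-1),
\end{equation}
where $b_0,\dots,b_{N-2}\ne0$ and we set $b_{N-1}=0$, $x_N=0$. These equations say that $\widehat Tx=e_0$.

Let $q(z)\ne0$ and define $y$ by \eqref{eq:left}, which is possible by Lemma~\ref{lem:spaces}. The matrix $\widehat T(z)-\widehat T(w)$ has $w-z$ on the subdiagonal and zeros elsewhere. Thus
\[
 y^\T\widehat T(z)x(w)=y_0+(w-z)f[z,w]=f(w)=c^\T x(w).
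\]
The $x_k$ are independent, so $y^\T\widehat T(z)=c^\T$. As $c$ was arbitrary, $\widehat T(z)$ is nonsingular. At a zero of $q$ the matrix is singular, because the entry $x_0$ of its inverse is a nonzero multiple of $r$.
\end{proof}

With $x_0=r$, the pencil $\widehat T$ is a linear CF-realization, and \eqref{eq:rec} gives the Thiele fraction
\begin{equation}\label{eq:thiele}
 \frac1{r(z)}=a_0+\opK_{k=1}^{N-1}\left(\frac{b_{k-1}(z-z_{k-1})}{a_k}\right).
\end{equation}
That the nodes of a Thiele fraction can be ordered so as to avoid breakdown is known \cite{GravesMorris,Celis}. What we shall need is formula \eqref{eq:left}.

\subsection{Bounds in terms of interpolation errors}
The following identity of Christoffel--Darboux type is used for both the upper and the lower bounds. Entries with indices out of range are zero.

\begin{lemma}\label{lem:cd}
Let $T=[t_{ij}]$ be a tridiagonal matrix polynomial, and let the vectors $x,y,c$ satisfy $T(w)x=e_0$ and $y^\T T(z)=c^\T$. Then, for $k\ge0$,
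\[
 \sum_{i>k}y_i\big[(T(z)-T(w))x\big]_i
 =\sum_{j>k}c_jx_j+y_{k+1}t_{k+1,k}(z)x_k-y_kt_{k,k+1}(z)x_{k+1}.
\]
\end{lemma}
\begin{proof}
Since $[T(w)x]_i=0$ for $i>0$, the left side is the sum of $y_it_{ij}(z)x_j$ over all pairs with $i>k$. The sum on the right consists of the same terms over all pairs with $j>k$. Within the tridiagonal band, only $(k+1,k)$ and $(k,k+1)$ belong to exactly one of these two sets.
\end{proof}

Let $\mu$ be a probability measure on $K$ whose support is finite and has at least $N$ points. The $L^2(\mu)$-norm $\norm{\cdot}_\mu$ is then a norm on $V$. For admissible nodes and a function $g$ on $K$, define the accumulated interpolation error
\[
 R(g)=\Big(\sum_{k=0}^{N-1}\norm{g-\Pi_kg}_\mu^2\Big)^{1/2}.
\]
We also allow $g$ to take values in a Hilbert space, with $\Pi_k$ acting on each coordinate.

\begin{theorem}\label{thm:estimate}
Let $d=1$ and let the nodes be admissible. Scale each $u_k-\Pi_ku_k$ by a positive factor so that $\norm{x_k}_\mu=1$. Put $\rho_k=1+|b_k|$ and $\widetilde T=\diag(\rho_0,\dots,\rho_{N-1})^{-1}\widehat T$. Then the following hold.
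\begin{enumerate}
\item[(i)] $\norm{\widetilde T}_K\le\sqrt6$.
\item[(ii)] For $c\in\C^N$, $f=c^\T x$ and $z\in K$,
\[
 \norm{c^\T\widetilde T(z)^{-1}}\le|f(z)|+R(f)+4R(f[z,\cdot]).
\]
\item[(iii)] The pencil $T=(\rho_0/\norm{r}_\mu)\widetilde T$ is a CF-realization of $r$, with $T^{-1}e_0=\norm{r}_\mu x$ and
\[
 \norm{r}_\mu\,\norm{e_0^\T T^{-1}}_K\,\norm{T}_K
 \le\sqrt6\,\Big(2\norm{r}_K+4\sup_{z\in K}R(r[z,\cdot])\Big).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
The left sides in \eqref{eq:rec} have $\mu$-norm at most $1$, so $|a_k|\le\rho_k$. For $z\in K$, each entry of $\widetilde T(z)$ therefore has modulus at most $1$. The absolute row sums are at most $2$, and the absolute column sums are at most $3$. This proves (i).

For (ii), fix $z$ and take $y$ from \eqref{eq:left}. Set $E_k=f[z,\cdot]-\Pi_kf[z,\cdot]$ and $\epsilon_k=\norm{E_k}_\mu$. By \eqref{eq:newton},
\[
 E_k=\sum_{i>k}y_ix_{i-1},\qquad f-\Pi_{k+1}f=\sum_{j>k}c_jx_j .
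\]
Let $0\le k\le N-2$. Then $y_{k+1}x_k=E_k-E_{k+1}$, and hence
\begin{equation}\label{eq:yk}
 |y_{k+1}|\le\epsilon_k+\epsilon_{k+1}.
\end{equation}
Lemma~\ref{lem:cd}, applied to $\widehat T$, gives the following identity between functions of $w$:
\[
 (w-z)E_k=(f-\Pi_{k+1}f)+(z_k-z)(E_k-E_{k+1})-y_kb_kx_{k+1}.
\]
Equivalently,
\[
 y_kb_kx_{k+1}=(f-\Pi_{k+1}f)-(w-z_k)E_k+(z-z_k)E_{k+1}.
\]
Taking $\mu$-norms and using $d=1$, we find
\begin{equation}\label{eq:ybk}
 |y_kb_k|\le\norm{f-\Pi_{k+1}f}_\mu+\epsilon_k+\epsilon_{k+1}.
\end{equation}
Component $k$ of $c^\T\widetilde T(z)^{-1}$ has modulus $\rho_k|y_k|=|y_k|+|y_kb_k|$. Since $y_0=f(z)$ and $b_{N-1}=0$, part (ii) follows from \eqref{eq:yk}, \eqref{eq:ybk} and the triangle inequality in $\C^N$.

For (iii), we have $Tx=e_0/\norm{r}_\mu$ and $x_0=r/\norm{r}_\mu$, which gives the first two claims. The product $\norm{e_0^\T T^{-1}}_K\norm{T}_K$ does not change when $T$ is replaced by $\widetilde T$. Now apply (i), and (ii) with $c=\norm{r}_\mu e_0$. Here $f=r\in V_1$, so $R(f)=\norm{r}_\mu\le\norm{r}_K$.
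\end{proof}

\section{CF-matrices of small sensitivity}\label{sec:main}
Theorem~\ref{thm:estimate} leaves the measure and the nodes at our disposal. We choose the measure to control $\norm{x}_K$ and the nodes to control $R$.

\subsection{Choice of the measure and the nodes}
The first lemma is due to Kiefer and Wolfowitz \cite{KW}. We include the short argument to cover complex scalars.

\begin{lemma}\label{lem:kw}
There is a probability measure $\mu$ on $K$, with finite support of at least $N$ points, such that $\norm{f}_K\le\sqrt N\norm{f}_\mu$ for all $f\in V$.
\end{lemma}
\begin{proof}
Put $u=(u_0,\dots,u_{N-1})^\T$. The convex hull of the matrices $u(z)u(z)^*$, $z\in K$, is compact. It contains a positive definite matrix, because no nonzero element of $V$ vanishes at $N$ points of $K$. Let $G=\int uu^*\,d\mu$, with $\mu$ finitely supported, maximize the determinant on this hull. As $G$ has rank $N$, the support has at least $N$ points. For $z\in K$, the derivative of $\log\det((1-t)G+tu(z)u(z)^*)$ at $t=0$ is nonpositive. This says that $u(z)^*G^{-1}u(z)\le N$. For $f=c^*u$, the Cauchy--Schwarz inequality gives $|f(z)|^2\le Nc^*Gc=N\norm{f}_\mu^2$.
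\end{proof}

Let $X$ be a finite set, and let the columns of $Q$ be an orthonormal basis of a $k$-dimensional subspace $W\subseteq\C^X$. Write $Q_S$ for the submatrix with rows in $S$. Then $\mathbb P^W(S)=|\det Q_S|^2$ is a probability distribution on the $k$-element subsets of $X$. Lyons \cite[Theorem~6.2]{Lyons} proved that $\mathbb P^W$ is stochastically dominated by $\mathbb P^{W'}$ whenever $W\subseteq W'$. By Strassen's theorem \cite{Strassen}, there are then random sets $S\subseteq S'$ with these two distributions.

The next lemma uses these couplings as Shah and Urschel do in \cite{ShahUrschel}. The expectation is the usual one in volume sampling \cite{DRVW}.

\begin{lemma}\label{lem:nodes}
Let $\mu$ be a probability measure on $K$ with finite support $X$ of at least $N$ points. There is a random admissible sequence of nodes in $X$ such that every scalar or Hilbert space valued function $g$ satisfies
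\[
 \mathbb E\,R(g)^2\le\tfrac12N(N+1)\norm{g}_\mu^2 .
\]
\end{lemma}
\begin{proof}
Let $\mu_t$ be the mass at $t\in X$, and let $W_k$ be the image of $V_k$ under the isometry $f\mapsto(\sqrt{\mu_t}f(t))_{t\in X}$. The couplings of $\mathbb P^{W_k}$ with $\mathbb P^{W_{k+1}}$ define a Markov chain $S_1\subset\dots\subset S_N$ in which $S_k$ has distribution $\mathbb P^{W_k}$. Write $S_k=\{z_0,\dots,z_{k-1}\}$. Only sets with nonzero determinant occur, so these nodes are admissible.

It suffices to treat scalar $g$ and then sum over coordinates. Fix $1\le k\le N-1$. Let the columns of $Q$ be an orthonormal basis of $W_k$, and append the column $(\sqrt{\mu_t}g(t))_t$ to obtain a matrix $B$. If $S_k=S$ and $t\notin S$, subtracting the interpolant from the last column shows that
\[
 |\det B_{S\cup\{t\}}|^2=|\det Q_S|^2\,\mu_t\,|g(t)-\Pi_kg(t)|^2 .
\]
Sum over $S$ and $t$. Each set of size $k+1$ appears at most $k+1$ times. The Cauchy--Binet formula and Hadamard's inequality give
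\[
 \mathbb E\norm{g-\Pi_kg}_\mu^2\le(k+1)\det(B^*B)\le(k+1)\norm{g}_\mu^2 .
\]
The resulting bound also holds for $k=0$. Summing over $k$ completes the proof.
\end{proof}

For the condition number we need a Markov-type inequality, which follows from the classical Bernstein--Walsh argument.

\begin{lemma}\label{lem:markov}
If $K$ is convex, then $d\,|f[z,w]|\le216N^2\omega_K(r)\norm{f}_K$ for all $f\in V$ and $z,w\in K$.
\end{lemma}
\begin{proof}
By convexity it is enough to bound $f'(z)$ for $z\in K$. Some point of $K$ has distance at least $d/2$ from $z$. So $z$ is an endpoint of a segment in $K$ of length $\min\{\delta,d/2\}=d/(2\omega_K(r))$. Map this segment affinely onto $[-1,1]$, with $z$ going to $1$, and call the transformed function $\tilde f$. It has fewer than $N$ poles, counted with multiplicity and including infinity. All of them have modulus at least $2$.

The function $F(\zeta)=\tilde f((\zeta+\zeta^{-1})/2)$ is bounded by $\norm{f}_K$ on the unit circle. It has fewer than $N$ poles $\alpha$ in the unit disc, each with $|\alpha|\le1/3$. For $1-1/(3N)\le|\zeta|\le1$,
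\[
 \left|\frac{\zeta-\alpha}{1-\bar\alpha\zeta}\right|
 \ge\frac{|\zeta|-|\alpha|}{1-|\alpha||\zeta|}
 \ge1-2(1-|\zeta|)\ge1-\frac2{3N}.
\]
Multiply $F$ by these Blaschke factors and apply the maximum principle. This gives $|F|\le(1-2/(3N))^{-N}\norm{f}_K\le3\norm{f}_K$ on the annulus. Since $F(1/\zeta)=F(\zeta)$, the bound holds on the disc $|\zeta-1|\le1/(3N)$. Cauchy's estimate yields $|\tilde f'(1)|=|F''(1)|\le54N^2\norm{f}_K$. Undoing the affine map multiplies this bound by $4\omega_K(r)/d$.
\end{proof}

\subsection{Sensitivity and condition number}
\begin{theorem}\label{thm:main}
Let $r$ be a rational function of degree $n\ge1$. Let $K\subset\C$ be compact, with at least $2n+1$ points and no pole of $r$. Then $r$ has a linear CF-realization $T$ of size $N\le2n+1$ with the following properties.
\begin{enumerate}
\item[(i)] $T$ is a diagonal scaling of the pencil of a Thiele fraction \eqref{eq:thiele} with nodes in $K$. The matrix $T(z)$ is singular only at the poles of $r$. If $r$ has real coefficients and $K\subset\R$, then $T$ has real coefficients.
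\item[(ii)] $\sigma_K(T)\le27N^2\chi_K(r)$.
\item[(iii)] If $K$ is convex, then $\kappa_K(T)\le CN^{9/2}\omega_K(r)$ with an absolute constant $C$.
\end{enumerate}
In particular, for every linear realization $L$ of $r$ we have $\sigma_K(T)\le27N^2\sigma_K(L)$ and, if $K$ is convex, $\kappa_K(T)\le CN^{9/2}\kappa_K(L)$.
\end{theorem}
\begin{proof}
Rescaling the variable does not affect the assertions, so let $d=1$. Take $\mu$ from Lemma~\ref{lem:kw}. By \eqref{eq:factor}, we can write $r[z,w]=\langle\xi(w),\eta(z)\rangle$ with $\norm{\xi}_K\le1$ and $\norm{\eta}_K\le2\chi_K(r)$. Let $\phi$ be the vector formed by a $\mu$-orthonormal basis of $V$. The function $g=(\xi,\phi/\sqrt N)$ has $\norm{g}_\mu^2\le2$. Lemma~\ref{lem:nodes} therefore provides admissible nodes with
\begin{equation}\label{eq:choice}
 R(\xi)^2+\frac1NR(\phi)^2\le N(N+1).
\end{equation}
Let $T$ be the pencil of Theorem~\ref{thm:estimate} for these nodes. Theorem~\ref{thm:pencil} gives the first two claims in (i). For real data, the $x_k$ and the coefficients in \eqref{eq:rec} are real, which gives the third.

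By Lemma~\ref{lem:kw}, each $x_k$ is bounded by $\sqrt N$ on $K$, so $\norm{x}_K\le N$. Interpolation in $w$ commutes with the functional $\langle\cdot,\eta(z)\rangle$. Hence, simultaneously for all $z\in K$,
\[
 R(r[z,\cdot])\le\norm{\eta(z)}R(\xi)\le2\sqrt{N(N+1)}\,\chi_K(r)\le(2N+1)\chi_K(r).
\]
Since $N\ge2$ and $11\sqrt6<27$, Theorem~\ref{thm:estimate}(iii) gives
\begin{equation}\label{eq:twofactors}
 \norm{r}_\mu\norm{e_0^\T T^{-1}}_K\norm{T}_K\le\sqrt6\,(8N+6)\chi_K(r)\le27N\chi_K(r).
\end{equation}
Together with $\norm{T^{-1}e_0}_K\le N\norm{r}_\mu$, this proves (ii).

Every $f\in V$ has a coefficient vector of norm $\norm{f}_\mu$ in the basis $\phi$. So \eqref{eq:choice} also implies
\begin{equation}\label{eq:RV}
 R(f)\le R(\phi)\norm{f}_\mu\le\sqrt2\,N^{3/2}\norm{f}_K\qquad(f\in V).
\end{equation}
Now let $K$ be convex, $\norm{c}=1$ and $f=c^\T x$, so that $\norm{f}_K\le N$. By Lemma~\ref{lem:spaces}, inequality \eqref{eq:RV} applies to $f[z,\cdot]$ as well as to $f$. Theorem~\ref{thm:estimate}(ii) and Lemma~\ref{lem:markov} then give, for $z\in K$,
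\[
 \norm{c^\T\widetilde T(z)^{-1}}\le N\Big(1+\sqrt2\,N^{3/2}\big(1+864N^2\omega_K(r)\big)\Big).
\]
Since $\kappa_K(T)\le\sqrt6\,\norm{\widetilde T^{-1}}_K$, part (iii) follows. The final assertion follows from Lemma~\ref{lem:benchmark}.
\end{proof}

Combining the theorem with \eqref{eq:system} and \eqref{eq:error} gives its form for matrices.

\begin{corollary}\label{cor:matrix}
Let $T$ be as in Theorem~\ref{thm:main}. For every square matrix $A$ with no eigenvalue at a pole of $r$, the CF-matrix $T(A)=T^{(0)}\otimes I+T^{(1)}\otimes A$ is nonsingular and
\[
 r(A)v=(e_0^\T\otimes I)\,T(A)^{-1}(e_0\otimes v).
\]
Suppose that $\spec(A)\subseteq K$ and that \eqref{eq:spectral} holds. Then the first block of any $\tilde s$ satisfying \eqref{eq:residual} for this system differs from $r(A)v$ by at most $27C_A^3N^2\chi_K(r)\,\varepsilon\norm{v}$. If, in addition, $K$ is convex, the condition number of $T(A)$ is at most $CC_A^2N^{9/2}\omega_K(r)$.
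\end{corollary}

\begin{remark}
The exponent improves if the nodes may depend on $A$ and $v$. Let $A$ be normal with spectrum in $K$, and let $\norm{v}=1$. In the proof of Theorem~\ref{thm:main}, replace $\mu$ by its average with the spectral measure of $A$ with respect to $v$. Inequality \eqref{eq:twofactors} still holds, and now $\norm{x(A)v}^2\le2\sum_k\norm{x_k}_\mu^2=2N$. For this pair $A,v$, the error in the first block is thus at most $39N^{3/2}\chi_K(r)\,\varepsilon$.
\end{remark}

\subsection{A lower bound for tridiagonal structure}
We now show that a polynomial factor cannot be avoided in Theorem~\ref{thm:main}(ii). The argument covers tridiagonal matrices of every size, and it allows entries of higher degree, as in \cite{FKT}.

We use a fact from the work of Bhatia, Davis and McIntosh on the Sylvester equation \cite{BDM}; see also \cite[Chapter~VII]{Bhatia}. Identify $\C$ with $\R^2$, and write $\theta\cdot\zeta$ for the real inner product. There is a function $\psi\in L^1(\R^2)$ such that
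\begin{equation}\label{eq:fourier}
 \frac1\zeta=\int_{\R^2}\psi(\theta)\exp(\ii\,\theta\cdot\zeta)\,d\theta\qquad\text{for }|\zeta|\ge1 .
\end{equation}
We fix such a function and denote its $L^1$-norm by $C_0$.

\begin{theorem}\label{thm:lower}
For every integer $\nu\ge2$ there are a rational function $r$ of degree $n=3\nu^2$ and a connected compact set $K$, with nonempty interior and no pole of $r$, for which the following holds. We have $\chi_K(r)\le C_1\nu$ with an absolute constant $C_1$, while every CF-realization $T$ of $r$ with entries of degree at most $\ell$, where $\ell\ge1$, satisfies
\[
 \sigma_K(T)\ge\frac1{8C_0}\Big(\frac{\nu^2}{\ell}-1\Big).
\]
In particular, every linear CF-realization has $\sigma_K(T)\ge c_1\sqrt n\,\chi_K(r)$ with an absolute constant $c_1>0$.
\end{theorem}
\begin{proof}
Let $M=\nu^2$, and let $\tau_1,\dots,\tau_M$ be the points $4(j+\ii k)$ with $1\le j,k\le\nu$. Let $K$ be the square $[0,4\nu+4]^2$ with the open unit discs around these points removed. Put $r(z)=\sum_l(z-\tau_l)^{-3}$. Then
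\begin{equation}\label{eq:kernel}
 r[z,w]=-\sum_{j=1}^3\sum_{l=1}^M(z-\tau_l)^{-j}(w-\tau_l)^{j-4}.
\end{equation}

We first bound $\chi_K(r)$. The number $\Lambda=\sup_{z\in K}\sum_l|z-\tau_l|^{-3}$ is bounded independently of $\nu$, because the $\tau_l$ lie on a fixed planar lattice and $|z-\tau_l|\ge1$. Clearly $\norm{r}_K\le\Lambda$. By \eqref{eq:factor}, the inner sum in \eqref{eq:kernel} with $j=2$ has Schur multiplier norm at most $\sup_{z\in K}\sum_l|z-\tau_l|^{-4}\le\Lambda$. By \eqref{eq:fourier}, the inner sum with $j=1$ equals
\[
 \int\psi(\theta)\exp(\ii\,\theta\cdot z)\Big(\sum_l\exp(-\ii\,\theta\cdot\tau_l)(w-\tau_l)^{-3}\Big)d\theta .
\]
A product $a(z)b(w)$ has Schur multiplier norm at most $\norm{a}_K\norm{b}_K$, so this kernel has norm at most $C_0\Lambda$. The case $j=3$ is symmetric. Thus $\gamma_K(r)\le(1+2C_0)\Lambda$. As $d=4\sqrt2(\nu+1)$, we obtain $\chi_K(r)\le C_1\nu$.

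Next we turn kernels into matrices. Let $\Gamma_l$ and $\Gamma_l'$ be the positively oriented circles of radii $1$ and $2$ around $\tau_l$, and let $\Gamma$ and $\Gamma'$ be their respective unions. Both lie in $K$, and $|z-w|\ge1$ for $z\in\Gamma$, $w\in\Gamma'$. For a continuous kernel $H$ on $\Gamma\times\Gamma'$, define the $M\times M$ matrix
\[
 \Phi(H)_{lk}=\frac1{(2\pi\ii)^2}\oint_{\Gamma_l}\oint_{\Gamma_k'}(z-\tau_l)^2H(z,w)\,dw\,dz .
\]
The residue of \eqref{eq:kernel} at $w=\tau_k$ is $-(z-\tau_k)^{-3}$. Hence $\Phi(r[\cdot,\cdot])=-I_M$.

Write $\norm{\cdot}_*$ for the trace norm, and $\norm{\cdot}_\Gamma$, $\norm{\cdot}_{\Gamma'}$ for the $L^2$-norms with respect to arc length normalized to total mass one. The matrix $\Phi(a(z)b(w))$ is an outer product. By the Cauchy--Schwarz inequality, its two factors have norms at most $\sqrt M\norm{a}_\Gamma$ and $2\sqrt M\norm{b}_{\Gamma'}$. These bounds do not change if $a$ and $b$ are multiplied by functions of modulus one. So \eqref{eq:fourier} with $\zeta=w-z$ gives
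\begin{equation}\label{eq:trace}
 \Big\lVert\Phi\Big(\frac{a(z)b(w)}{w-z}\Big)\Big\rVert_*\le2C_0M\norm{a}_\Gamma\norm{b}_{\Gamma'}.
\end{equation}

Now let $T=[t_{ij}]$ be a CF-realization of degree at most $\ell$. Put $x=T^{-1}e_0$ and $y^\T=e_0^\T T^{-1}$. Since $y(z)^\T(T(z)-T(w))x(w)=r(w)-r(z)$,
\[
 r[z,w]=\sum_iH_i(z,w),\qquad
 H_i(z,w)=y_i(z)\Big[\frac{T(z)-T(w)}{w-z}\,x(w)\Big]_i .
\]
The quotient is a polynomial of degree less than $\ell$ in $z$. So $H_i$ is a sum of at most $\ell$ products $a(z)b(w)$, and $\Phi(H_i)$ has rank at most $\ell$. For $k\ge0$, the matrix $\sum_{i>k}\Phi(H_i)$ therefore acts as $-I_M$ on a subspace of dimension at least $M-\ell(k+1)$. Its trace norm is at least this dimension. On the other hand, Lemma~\ref{lem:cd} with $c=e_0$ gives
\[
 \sum_{i>k}H_i(z,w)=\frac{y_{k+1}(z)t_{k+1,k}(z)x_k(w)-y_k(z)t_{k,k+1}(z)x_{k+1}(w)}{w-z}.
\]
With \eqref{eq:trace} and the notation $t_+=\max\{t,0\}$, we conclude that
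\[
 (M-\ell(k+1))_+\le2C_0M\norm{T}_K\big(\norm{y_{k+1}}_\Gamma\norm{x_k}_{\Gamma'}+\norm{y_k}_\Gamma\norm{x_{k+1}}_{\Gamma'}\big).
\]
Sum over $k\ge0$. We have $\sum_k\norm{y_k}_\Gamma^2\le\norm{y}_K^2$, and likewise for $x$. By the Cauchy--Schwarz inequality, the right sides add up to at most $4C_0M\sigma_K(T)$. The trapezoidal rule does not underestimate the integral of the convex function $t\mapsto(M-\ell t)_+$ over $[0,\infty)$. So the left sides add up to at least $M^2/(2\ell)-M/2$. This proves the bound on $\sigma_K(T)$. For $\ell=1$, the last assertion follows from $\nu^2-1\ge3\nu^2/4$.
\end{proof}

\begin{remark}
Up to a logarithm, this loss is caused by the tridiagonal structure. Realize the same function by the direct sum $L$ of the blocks $(z-\tau_l)I_3-J$, where $J$ is the upper shift of order $3$. In each block, let $c$ be the first and $h$ the last unit vector. Then $\norm{L}_K\le d+1$. Both $\norm{L^{-1}h}_K^2$ and $\norm{c^\T L^{-1}}_K^2$ are at most $3\sup_{z\in K}\sum_l|z-\tau_l|^{-2}=O(\log\nu)$. Thus $\sigma_K(L)=O(\nu\log\nu)$, whereas linear CF-realizations need order $\nu^2$.
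\end{remark}

\section{Examples}\label{sec:examples}
Three familiar representations admit no bound like Theorem~\ref{thm:main}(ii), even for $n=2$. In each example, $K=[0,1]$ and $0<\varepsilon\le1$. With $x=L^{-1}h$ and $y^\T=c^\T L^{-1}$, we use the inequality
\begin{equation}\label{eq:entry}
 \sigma_K(L)\ge|y_j(z)L_{jj}(z)x_j(z)|\qquad(z\in K).
\end{equation}
Its right side is invariant under diagonal scalings of the system.

\begin{example}[Partial fractions]
Let
\[
 r(z)=\frac1{(z-2)(z-2-\varepsilon)}=\frac1\varepsilon\Big(\frac1{z-2-\varepsilon}-\frac1{z-2}\Big).
\]
From $r[z,w]=r(z)r(w)\big((2-z)+(2+\varepsilon-w)\big)$ we get $\gamma_K(r)\le2$ and $\chi_K(r)\le1$. The expansion corresponds to a diagonal pencil, for which the products in \eqref{eq:entry} are the two partial fractions. At $z=1$ this gives $\sigma_K(L)\ge1/\varepsilon$. Theorem~\ref{thm:main} provides a real CF-realization of size $4$ with sensitivity at most $432$ for every $\varepsilon$.
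\end{example}

\begin{example}[Regular C-fractions]
Let
\[
 \frac1{r(z)}=1+\varepsilon z+z^2=1+\cfrac{\varepsilon z}{1+\cfrac{-z/\varepsilon}{1+z/\varepsilon}}.
\]
Here $r[z,w]=-r(z)r(w)(\varepsilon+z+w)$, so $\chi_K(r)\le3/2$. The pencil of \cite[Example~4.1]{FKT} has $t_{00}=t_{11}=1$ and $t_{01}t_{10}=-\varepsilon z$. Since $x_0=y_0=r$, its first row and column give $t_{01}x_1=t_{10}y_1=1-r$. Thus $|y_1t_{11}x_1|=|1-r(z)|^2/(\varepsilon z)$, which is at least $1/(4\varepsilon)$ at $z=1$. Theorem~\ref{thm:main} provides a pencil of the same size with sensitivity at most $648$.
\end{example}

\begin{example}[Polynomial long division]
For $r(z)=(1+\varepsilon z)/(1+z^2)$, the number $\chi_K(r)$ is bounded independently of $\varepsilon$, by the triangle inequality. Long division gives
\[
 \frac1{r(z)}=\frac z\varepsilon-\frac1{\varepsilon^2}+\frac{1+\varepsilon^{-2}}{1+\varepsilon z}.
\]
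The pencil of \cite[Example~4.3]{FKT} therefore has $t_{00}(0)=-\varepsilon^{-2}$. As $x_0(0)=y_0(0)=1$, its sensitivity is at least $\varepsilon^{-2}$.
\end{example}

\section{Conclusion and Outlook}
Every rational function of degree $n\ge1$ has a CF-matrix that is linear in $A$ and has at most $2n+1$ block rows. On any pole-free compact set with at least $2n+1$ points, it can be chosen with a sensitivity within $O(n^2)$ of the condition of the matrix function. On convex sets, the same choice has a condition number within $O(n^{9/2})$ of the optimum among linear realizations. For general sets, the tridiagonal structure can force a loss of order $\sqrt n$ in sensitivity.

The exact exponent, between $1/2$ and $2$, is not determined here. Our lower bound uses a set with many holes, so intervals and discs may allow a much smaller loss. We also do not know whether polynomial bounds hold with $n+1$ block rows, the size of a contracted fraction. Finally, our estimates concern the linear system once its coefficients are known. Rounding errors in computing these coefficients need a separate analysis.

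\end{document}
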